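# Pooled density ratio estimation with a common relative density

Claude

*Autonomous unpublished manuscript*

**Abstract**

Direct density ratio estimators, such as the beta kernel density ratio estimator (KDRE), compose an estimate of the relative density with an empirical distribution function. This paper asks how much is gained by pooling $J$ two-sample problems, each of sizes $(n,m)$, that have arbitrary unknown reference distributions and a common relative density. The relative density is assumed to be $s$-Hölder with values in $[1/2,2]$. The minimax weighted mean integrated squared error is determined, up to constants, for all $J$, $n$, $m$ and $s$. For $s<1$ and $n=m$, it is of order $(Jn)^{-2s/(2s+1)}+n^{-2s/(s+1)}$ and is attained by aligning the ranks in each problem, whereas no pooled direct estimator improves on the order $n^{-s}$ when $J\ge2$. The pooled beta KDRE is rate optimal when $1\le s\le2$ and $n\le m$. The minimax rate for the relative density itself is also derived, for $s>1$ and $\log J\le n+m$.

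Keywords: nonparametric density ratio estimator; beta kernel; stratified ranks; minimax rate

MSC: 62G07; 62G20; 62C20

## 1. Introduction

Let $F_X$ and $F_Y$ be distribution functions with densities $f_X$ and $f_Y$, observed through samples of sizes $n$ and $m$. The density ratio factorizes as

$$g(x)=\frac{f_X(x)}{f_Y(x)}=h(F_Y(x)),\tag{1}$$

where $h$, the density of $F_Y(X)$, is called the relative density. Ćwik and Mielniczuk (1989) based a KDRE on (1), replacing $F_Y$ with the empirical distribution function $\widehat F_Y$. Igarashi (2019) removed its boundary bias with the beta KDRE $n^{-1}\sum_i\mathcal K(\widehat F_Y(X_i),\widehat F_Y(x))$. Here

$$\mathcal K(u,t)=\frac{u^{t/b+c}(1-u)^{(1-t)/b+c}}{B(t/b+c+1,(1-t)/b+c+1)}$$

is a version of the kernel of Chen (1999), with a smoothing parameter $b>0$ and a constant $c>1$. The resulting weighted mean integrated squared error (MISE) is $O(n^{-4/5}+m^{-4/5})$. More recently, Holzmann and Meister (2026) obtained the minimax rate $\min(n,m)^{-2s/(2s+1)}$ for an $s$-Hölder ratio on the line, without smoothness of $f_X$ or $f_Y$.

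The two factors in (1) play different roles. The function $h$ determines the receiver operating characteristic (ROC) curve and is unchanged by increasing transformations of the measurements, whereas $F_Y$ carries the scale. If a marker is measured in $J$ strata, such as laboratories, each on its own unknown scale, then $h$ is common to the strata and $F_Y$ is not. Pooling the values $\widehat F_Y(X_i)$ over strata is familiar in ROC analysis (Pepe and Cai (2004) and Janes and Pepe (2009)).

We ask whether this is also the right way to estimate the $J$ density ratios. The theory of direct estimators starts from an infeasible estimator that knows $F_Y$ but not $h$. Pooling leads to the opposite extreme, where $h$ is known and $F_Y$ is not. For a smooth parametric $h$, that extreme is a classical transformation model (Bickel et al. (1993)). The nonparametric question does not seem to have been studied.

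For an $s$-Hölder relative density with values in $[1/2,2]$, we show that the minimax weighted MISE is of exact order

$$\{J\min(n,m)\}^{-2s/(2s+1)}+\min\{(n+m)^{-\alpha},(nm)^{-\alpha/(1+\alpha)}\},\qquad\alpha=\min(s,1).\tag{2}$$

For pooled direct estimators with $J\ge2$, the second term cannot be smaller than the order $m^{-\alpha}$. Hence, when $s<1$ and $n=m$, plugging in $\widehat F_Y$ can lose a power of the sample size. A rough $h$ makes the $X$ sample informative about the error $\widehat F_Y-F_Y$, and an optimal estimator uses this information.

We also study the estimation of $h$. When $n=1$, the ranks follow a binomial mixture. For that model, Vinayak et al. (2019) obtained a logarithmic gain over the plug-in estimator in Wasserstein distance, and Lee and Kennedy (2026) studied pointwise minimax rates for Hölder mixing densities. The logarithmic gain and the use of polynomial inversion belong to that literature. Our contribution concerns general $n$, where the ranks within a stratum are dependent, and our lower bounds hold for all estimators based on the original observations.

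Section 2 determines what pooled direct estimators can achieve. Section 3 introduces an aligned estimator and establishes (2). Section 4 treats the relative density, and Section 5 concludes. Except for Theorem 1, the results are proved in the Appendix.

## 2. Limitation of pooled direct estimators

For $s>0$ and $k=\lceil s\rceil-1$, write

$$\|f\|_{(s)}=\sum_{i=0}^k\|f^{(i)}\|_\infty+\sup_{u\ne v}\frac{|f^{(k)}(u)-f^{(k)}(v)|}{|u-v|^{s-k}}.$$

We work under the following assumptions.

**A1.** The variables $X_{j,1},\dots,X_{j,n},Y_{j,1},\dots,Y_{j,m}$, $j=1,\dots,J$, are independent. Each $Y_{j,l}$ has an unknown absolutely continuous distribution function $F_j$. Each $X_{j,i}$ has the distribution function $H\circ F_j$, where $H(u)=\int_0^uh(v)dv$.

**A2.** $h$ belongs to the class $\mathcal H=\mathcal H(s,L)$ of densities on $[0,1]$ with $1/2\le h\le2$ and $\|h-1\|_{(s)}\le L$, where $s,L>0$.

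The density ratio in stratum $j$ is $g_j=h\circ F_j$. For estimators $\widehat g_1,\dots,\widehat g_J$ based on all the data, define

$$\mathrm{MISE}[\widehat g]=\frac1J\sum_{j=1}^J\mathrm E\int(\widehat g_j-g_j)^2dF_j.$$

A supremum without a subscript is taken over all $h,F_1,\dots,F_J$ satisfying A1 and A2. The constants in $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ depend only on $s$, $L$ and $c$. We write

$$\nu=\min(n,m),\qquad N=n+m,\qquad\rho=(J\nu)^{-2s/(2s+1)}.$$

Note that A2 implies $|h(u)-h(v)|\le L|u-v|^\alpha$.

Let $\widehat F_j$ be the empirical distribution function of $Y_{j,1},\dots,Y_{j,m}$. We call an estimator *pooled direct* if $\widehat g_j=\widehat h\circ\widehat F_j$, where $\widehat h$ may depend on all the data but not on $j$. An example is the pooled beta KDRE

$$\widehat g^{(B)}_j=\widehat h_b\circ\widehat F_j,\qquad\widehat h_b(t)=\frac1{Jn}\sum_{k=1}^J\sum_{i=1}^n\mathcal K(\widehat F_k(X_{k,i}),t).$$

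The points $F_j(Y_{j,l})$ divide $[0,1]$ into intervals $I_{j,0},\dots,I_{j,m}$, from left to right, with lengths $D_{j,0},\dots,D_{j,m}$. Up to an $F_j$-null set, $\widehat F_j(x)=r/m$ exactly when $F_j(x)\in I_{j,r}$. Let

$$\pi_r(u)=\Pr(u\in I_{j,r})=\binom mru^r(1-u)^{m-r},$$

and let $\beta_r$ be a random variable with the beta density $(m+1)\pi_r$. For integers $k\ge1$, put

$$h^{[k]}(u)=\begin{cases}1+\eta k^{-s}\cos(2\pi ku),&s<1,\\1+\eta(u-1/2),&s\ge1,\end{cases}\tag{3}$$

where $\eta=\eta(s,L)>0$ is small enough that every $h^{[k]}$ belongs to $\mathcal H$.

**Theorem 1** *Let $J\ge2$. There is an $h\in\mathcal H$, depending on $m$, such that every pooled direct estimator satisfies $\mathrm{MISE}[\widehat g]\gtrsim m^{-\alpha}$, for all $F_1,\dots,F_J$.*

**Proof** For any constant $y$ and intervals $I,I'$ of lengths $D,D'$, the triangle and Cauchy–Schwarz inequalities give

$$\int_I\int_{I'}\{h(u)-h(v)\}^2dv\,du\le(D+D')\Big\{\int_I(h-y)^2+\int_{I'}(h-y)^2\Big\}.$$

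Apply this with $y=\widehat h(r/m)$. The losses $\ell_j=\int(\widehat g_j-g_j)^2dF_j$ of two different strata then satisfy

$$\ell_j+\ell_{j'}\ge\sum_{r=0}^m\frac1{D_{j,r}+D_{j',r}}\int_{I_{j,r}}\int_{I_{j',r}}\{h(u)-h(v)\}^2dv\,du.$$

The set $\mathcal R=\{r\mid\min(r+1,m-r+1)\ge m/4\}$ has at least $m/2$ elements. For $r\in\mathcal R$,

$$\mathrm E[D_{j,r}\mid u\in I_{j,r}]=\frac u{r+1}+\frac{1-u}{m-r+1}\le\frac4m.$$

Jensen's inequality, conditionally on $u\in I_{j,r}$ and $v\in I_{j',r}$, yields

$$\mathrm E[\ell_j+\ell_{j'}]\ge\frac m8\sum_{r\in\mathcal R}\iint\{h(u)-h(v)\}^2\pi_r(u)\pi_r(v)\,du\,dv\gtrsim\min_{r\in\mathcal R}\mathrm{Var}[h(\beta_r)].$$

Take $h=h^{[k]}$. If $s\ge1$, the right side is $\gtrsim m^{-1}$, because $\mathrm{Var}[\beta_r]\gtrsim m^{-1}$ for $r\in\mathcal R$.

Suppose that $s<1$. For $r\in\mathcal R$, the density of $\beta_r$ is unimodal and, by Stirling's formula, is $O(m^{1/2})$. Integration by parts gives $|\mathrm E\cos(2\pi k\beta_r)|\lesssim m^{1/2}/k$. Thus we can choose $k\asymp m^{1/2}$ such that $|\mathrm E\cos(2\pi k\beta_r)|$ and $|\mathrm E\cos(4\pi k\beta_r)|$ are at most $1/4$. Then $\mathrm{Var}[h(\beta_r)]\ge\eta^2k^{-2s}/4\gtrsim m^{-s}$. Averaging over the pairs $(j,j')$ completes the proof. $\square$

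The pooled beta KDRE reaches this limit.

**Theorem 2** *Let $0<s\le2$, $c>1$ and $1/m\le b\le1$. Then,*

$$\sup\mathrm{MISE}[\widehat g^{(B)}]\lesssim b^s+\frac1{J\nu b^{1/2}}+m^{-\alpha}.$$

*In particular, $b=\max\{(J\nu)^{-2/(2s+1)},1/m\}$ gives $\sup\mathrm{MISE}[\widehat g^{(B)}]\lesssim\rho+m^{-\alpha}$.*

Pooling calls for small values of $b$. Theorem 2 therefore assumes only $mb\ge1$, instead of the condition $mb^2/(\log m)^2\to\infty$ used for the expansions of Igarashi (2019).

## 3. Aligned density ratio estimator

Define

$$\Delta=\max\{n,m,(nm)^{1/(1+\alpha)}\},$$

so that (2) is of order $\rho+\Delta^{-\alpha}$. Suppose first that $n\le m$, and set

$$M=\lfloor m/2\rfloor+1,\qquad w=\lceil Mm/\Delta\rceil,\qquad\delta=\frac{w^{1/2}}M,\qquad K=\Big\lfloor\frac{M-1}w\Big\rfloor.$$

The first half of each $Y$ sample provides the ranks $R_j(x)=\#\{l<M\mid Y_{j,l}\le x\}$. We allow each block of $w$ consecutive ranks to be shifted by a multiple of $\delta$. For integers $z_{j,1},\dots,z_{j,K}$, with $z_{j,0}=0$, let $\tau_j(r)$ be the point of $[0,1]$ nearest to

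$$\frac rM+\delta z_{j,\lfloor r/w\rfloor}.$$

Let $\mathcal N\subset\mathcal H$ be a smallest $\rho^{1/2}$-net of $\mathcal H$ in the supremum norm. The candidates are $\psi=(\psi_1,\dots,\psi_J)$, where $\psi_j=\widetilde h\circ\tau_j\circ R_j$ and $\widetilde h\in\mathcal N$ is common to the strata. The remaining observations define

$$\mathrm{LS}(\psi)=\sum_{j=1}^J\Big\{\frac1{m-M+1}\sum_{l=M}^m\psi_j^2(Y_{j,l})-\frac2n\sum_{i=1}^n\psi_j(X_{j,i})\Big\}.$$

The *aligned estimator* $\widehat g^{(A)}$ is a candidate that minimizes

$$\mathrm{LS}(\psi)+\frac{80}n\sum_{j=1}^J\sum_{i=1}^K|z_{j,i}-z_{j,i-1}|\tag{4}$$

over $\widetilde h$ and $(z_{j,i})$. A minimizer exists because LS is bounded. If $n>m$, we interchange the two samples, replace $L$ with the constant $L'$ of Lemma A.1, and take reciprocals.

The criterion LS is that of Kanamori et al. (2009). The penalty is a code length in the manner of Barron and Cover (1991), and the shifts are a rank version of curve registration (e.g., Ramsay and Li (1998)).

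### 3.1. Minimax properties

**Theorem 3** *For every $s>0$ and all $J,n,m\ge1$,*

$$\sup\mathrm{MISE}[\widehat g^{(A)}]\lesssim\rho+\Delta^{-\alpha}.$$

*If $h$ is known, and the net is replaced with the true relative density alone, then the bound holds without $\rho$.*

**Theorem 4** *For every $s>0$ and all $J,n,m\ge1$,*

$$\inf_{\widehat g}\sup\mathrm{MISE}[\widehat g]\gtrsim\rho+\Delta^{-\alpha},\qquad\sup_{h\in\mathcal H}\,\inf_{\widehat g}\,\sup_{F_1,\dots,F_J}\mathrm{MISE}[\widehat g]\gtrsim\Delta^{-\alpha},$$

*where the infima are over all estimators.*

Theorems 3 and 4 establish (2), and identify $\Delta^{-\alpha}$ as the worst-case rate when the relative density is known.

The product $nm$ arises as follows when $n\le m$. Describing $\widehat F_j-F_j$ to an accuracy $\delta<m^{-1/2}$ takes about $1/(m\delta^2)$ integers. Estimating each of them costs $1/n$, and the remaining misalignment costs $\delta^{2\alpha}$. The two costs balance at $\delta^{-2}=(nm)^{1/(1+\alpha)}$.

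For $J\ge2$ and $s\le2$, Theorems 1–4 show that the best rate of a pooled direct estimator is $\rho+m^{-\alpha}$, and that the pooled beta KDRE attains it. This rate is minimax if and only if $n\lesssim m^\alpha$ or $m^{-\alpha}\lesssim\rho$. When $n=m$ and $s<1/2$, a pooled direct estimator has a slower worst-case rate than separate beta KDREs, even for $J=2$.

## 4. Estimation of the relative density

One might expect the common function $h$ to be easier to estimate than $g_j$, which also involves $F_j$. Define

$$\mathcal M=\inf_{\widehat h}\sup\mathrm E\int_0^1(\widehat h-h)^2du,\qquad\Gamma=J\min\{1,\nu N^{-s-1/2}\}.$$

**Theorem 5** *Suppose that $n\le m$ or $s\ge1$.*

(i). *For all $J$, we have $\mathcal M\gtrsim\rho+\{N\log(eJ)\}^{-s}$.*

(ii). *If $\log J\le N$, then $\mathcal M\lesssim\rho+\{N\log(e+\Gamma)\}^{-s}$.*

(iii). *If $s>1$, then $\mathcal M\gtrsim\rho+\{N\log(e+\Gamma)\}^{-s}$.*

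Hence (ii) gives the exact order when $s>1$. For $s\le1$, the bounds (i) and (ii) agree in order if $J\nu\le N^{s+1/2}$, or if $J\nu\ge N^{s+1/2+\epsilon}$ for a fixed $\epsilon>0$. Between these ranges, they differ by a factor of order at most $(\log N)^s$.

In particular, if $s<1$, $n=m$ and $J$ grows as a positive power of $n$, then the density ratios can be estimated polynomially faster than the relative density they share. Table 1 collects examples from Theorems 1–5.

Table 1: Orders of the worst-case risks for $n=m$ and $J=n^2$.

| $s$ | $g_j$, one stratum alone | $g_j$, pooled beta KDRE | $g_j$, minimax | $h$, minimax |
|---|---|---|---|---|
| $1/4$ | $n^{-1/3}$ | $n^{-1/4}$ | $n^{-2/5}$ | $(n\log n)^{-1/4}$ |
| $1/2$ | $n^{-1/2}$ | $n^{-1/2}$ | $n^{-2/3}$ | $(n\log n)^{-1/2}$ |
| $3/4$ | $n^{-3/5}$ | $n^{-3/4}$ | $n^{-6/7}$ | $(n\log n)^{-3/4}$ |
| $2$ | $n^{-4/5}$ | $n^{-1}$ | $n^{-1}$ | $(n\log n)^{-2}$ |

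## 5. Conclusion

Under A1 and A2, the minimax rate for density ratios with a common relative density has been found for all sample sizes. The pooled beta KDRE attains it when $1\le s\le2$ and $n\le m$. For rougher relative densities, correcting the empirical distribution function can improve the rate by a power of the sample size.

The aligned estimator uses $s$ and $L$. For a fixed $\widetilde h$, (4) can be minimized by dynamic programming in each stratum, but the search over $\mathcal N$ is a theoretical device. For the estimation of $h$, we have not determined the exact order in the logarithmic gap of Section 4, for $\log J>N$, or for $n>m$ with $s<1$.

## Appendix. Proofs

Interchanging the samples replaces $F_j$ with $H\circ F_j$, $g_j$ with $1/g_j$, and $h$ with $h^*=1/(h\circ H^{-1})$. Note that $h^{**}=h$.

**Lemma A.1** *There are $L',L''>0$, depending only on $s$ and $L$, such that $h\mapsto h^*$ maps $\mathcal H(s,L)$ into $\mathcal H(s,L')$, and $\mathcal H(s,L'')$ into $\mathcal H(s,L)$. If $s\ge1$, this map is Lipschitz in $L^2$ on each such class.*

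**Proof** Write $h^*-1=\{(1-h)/h\}\circ H^{-1}$. Since $1/2\le h\le2$, the product and chain rules give $\|h^*-1\|_{(s)}\lesssim\|h-1\|_{(s)}$ on $\mathcal H(s,L)$. This proves the inclusions. For the last assertion, use the Lipschitz continuity of $h_2$ and the bound $\|H_1^{-1}-H_2^{-1}\|_\infty\le2\|h_1-h_2\|_2$. $\square$

Estimators of $g_j$ may be truncated to $[1/2,2]$, and then

$$\int(1/\widehat g_j-1/g_j)^2d(H\circ F_j)\asymp\int(\widehat g_j-g_j)^2dF_j.$$

Estimators of $h$ may be projected in $L^2$ onto the closed convex set $\mathcal H$. Since $\rho$, $\Delta$ and $\Gamma$ are symmetric in $(n,m)$, Lemma A.1 allows us to **assume $n\le m$ in the proofs of Theorems 3–5**.

Let $\widehat p_{j,r}$ be the proportion of the $X_{j,i}$ with $\widehat F_j(X_{j,i})=r/m$. Decompose it as

$$\widehat p_{j,r}=h(r/m)D_{j,r}+e_{j,r}+\varepsilon_{j,r},\qquad e_{j,r}=\int_{I_{j,r}}\{h(u)-h(r/m)\}du.\tag{A1}$$

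Write $\mathrm E^{j,q}$ for the expectation under the law with density $(m+1)D_{j,q}$ relative to the original law.

**Lemma A.2** *Let $a_0,\dots,a_m$ be constants.*

(i). *We have $(\mathrm E[e_{j,r}^4])^{1/4}\lesssim m^{-1-\alpha/2}$ and $\mathrm E\int_{I_{j,r}}\{h(u)-h(r/m)\}^2du\lesssim m^{-1-\alpha}$.*

(ii). *Given the $Y$ samples, the sums $\sum_ra_r\varepsilon_{k,r}$, $k=1,\dots,J$, are independent and centered, with variances at most $2n^{-1}\sum_ra_r^2D_{k,r}$.*

(iii). *Under $\mathrm E$ and under $\mathrm E^{j,q}$, the strata are independent and $\mathrm{Var}[\sum_ra_rD_{k,r}]\le2m^{-2}\sum_ra_r^2$. Every $D_{k,r}$ has mean $1/(m+1)$, except that $\mathrm E^{j,q}[D_{j,r}]$ is $2/(m+2)$ for $r=q$ and $1/(m+2)$ otherwise.*

**Proof** The eighth moment norm of $D_{j,r}$ is $O(1/m)$. That of $\sup_{u\in I_{j,r}}|u-r/m|$ is $O(m^{-1/2})$, by the Dvoretzky–Kiefer–Wolfowitz inequality. Hölder's inequality gives (i). Given the $Y$ samples, $(n\widehat p_{k,r})_r$ is multinomial with probabilities $\int_{I_{k,r}}h\le2D_{k,r}$, which gives (ii). The spacings are Dirichlet with all parameters equal to one, and the density $(m+1)D_{j,q}$ changes one parameter to two. The Dirichlet moment formulas give (iii). $\square$

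The next lemma reduces lower bounds for $h$ to ranks. Reductions to order-invariant procedures by Ramsey's theorem are known in other settings (e.g., Moran et al. (1985)).

**Lemma A.3** *Let $h_0,\dots,h_Q\in\mathcal H$, let $\varphi$ be a decision rule with values in $\{0,\dots,Q\}$, and let $\epsilon>0$. There are $F_1,\dots,F_J$ and a randomized rule $\varphi_0$, based only on the $J$ within-stratum rank vectors, such that*

$$|\Pr\nolimits_{h_q}(\varphi=q)-\Pr\nolimits_{h_q}(\varphi_0=q)|\le\epsilon,\qquad q=0,\dots,Q.$$

**Proof** Given a set $S$ of $JN$ positive integers and a collection $\varrho$ of $J$ rank vectors, generate data as follows. Give the $j$th run of $N$ successive elements of $S$ to stratum $j$, assign them to its observations according to $\varrho$, and add independent uniform variables on $(0,1)$. Let $P(S,\varrho)$ be the resulting distribution of $\varphi$.

Color $S$ by the array $(\lfloor2P(S,\varrho)\{q\}/\epsilon\rfloor)_{\varrho,q}$. There are finitely many colors. By Ramsey's theorem, there is an infinite set $\{t_1<t_2<\cdots\}$ whose $JN$-element subsets all have the same color. Fix one such subset $S_0$, and let $\varphi_0$ have the distribution $P(S_0,\varrho)$ when the ranks are $\varrho$.

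For an integer $k$, let $F_j$ be uniform on the union of the intervals $[t_i,t_i+1)$, $(j-1)k<i\le jk$. Replace $h_q$ with its averages over $k$ equal subintervals of $[0,1]$. The fractional parts of the observations are then independent uniform variables, independent of the integer parts. Conditionally on any distinct integer parts, the probabilities of $\varphi=q$ and $\varphi_0=q$ therefore differ by at most $\epsilon/2$. As $k\to\infty$, the probability of a tie among the integer parts tends to zero, and so does the total variation caused by replacing $h_q$. $\square$

Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and put $W(z)=e^{-(s+1)z^2}$.

**Lemma A.4** (i). *Let $T$ be an odd trigonometric polynomial of degree at most $\omega\ge1$, with $|T|\le1$. Put $\xi=aWT$, where $a=\eta\omega^{-s}$. If $\eta\le1/2$ is sufficiently small, depending only on $s$ and $L$, then $1+\xi\circ\Phi^{-1}\in\mathcal H$.*

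(ii). *There is a constant $C_1=C_1(s)$ such that, for real $z,y$ and $\sigma\in[-1/2,1/2]$,*

$$|1+\sigma W(z+\mathrm iy)|\le\{1+\sigma W(z)\}e^{C_1y^2}.$$

**Proof** (i). Oddness gives $\int\xi\phi=0$. For $k\le\lceil s\rceil$, the $k$th derivative of $\xi\circ\Phi^{-1}$ at $\Phi(z)$ is a sum of terms $aP(z)T^{(i)}(z)e^{-(s+1-k/2)z^2}$, with $i\le k$ and fixed polynomials $P$. By Bernstein's inequality, it is $O(a\omega^k)$, and it vanishes at the endpoints. Interpolating between the last two derivatives gives $\|\xi\circ\Phi^{-1}\|_{(s)}\lesssim\eta$.

(ii). For $|y|\le1$, we have $W(z+\mathrm iy)=W(z)+\mathrm iyW'(z)+O(y^2)$ uniformly in $z$, where $W'(z)$ is real and bounded. Since $1+\sigma W(z)\ge1/2$, the modulus changes by a factor $1+O(y^2)$. For $|y|>1$, use $|W(z+\mathrm iy)|\le e^{(s+1)y^2}$. $\square$

**Proof of Theorem 2** Fix $q\in\{0,\dots,m\}$. Write $t=q/m$, $k(u)=\mathcal K(u,t)$ and $\kappa_q=\|k\|_\infty$. Lemma A.2 (i) and (ii) of Igarashi (2019) give $\kappa_q\lesssim\{b(t+b)(1-t+b)\}^{-1/2}$. Since $mb\ge1$ and $k$ is a unimodal density,

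$$\kappa_q\lesssim m,\qquad\frac1{m+1}\sum_q\kappa_q\lesssim b^{-1/2},\qquad\frac1m\sum_rk(r/m)\le1+\frac{\kappa_q}m\lesssim1.\tag{A2}$$

We first compare $\mu_q=m^{-1}\sum_rk(r/m)h(r/m)$ with $h(t)$. The density $k$ has mean $t+O(b)$ and variance $O(b)$, so $|\int kh-h(t)|\lesssim b^{s/2}$. Let $\overline k$ be its linear interpolant at the points $r/m$. Since $k(0)=k(1)=0$,

$$\Big|\mu_q-\int\overline kh\Big|\lesssim m^{-\alpha},\qquad\int|\overline k-k|\le m^{-2}\int|k''|.$$

Put $p=t/b+c$, $p'=(1-t)/b+c$ and $S=p+p'$. As $c>1$, we have $\int k''=0$. Also, $k''(u)\ge-k(u)\{p/u^2+p'/(1-u)^2\}$. Therefore,

$$\int|k''|\le2S(S+1)\Big(\frac1{p-1}+\frac1{p'-1}\Big)\lesssim m^2\Big(\frac1{q+1}+\frac1{m-q+1}\Big).$$

It follows that

$$\frac1{m+1}\sum_q\{\mu_q-h(q/m)\}^2\lesssim b^s+m^{-\alpha}.\tag{A3}$$

Next, write $\widehat h_b(t)=J^{-1}\sum_{j',r}k(r/m)\widehat p_{j',r}=T_1+T_2+T_3$, according to the three terms of (A1). Lemma A.2 and (A2) show that, under $\mathrm E^{j,q}$, the term $T_1$ has mean $\mu_q+O(1/m+\kappa_q/(Jm))$ and variance $O(\kappa_q/(Jm))$. They also give

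$$\mathrm E^{j,q}[T_2^2]\le\{\mathrm E[(m+1)^2D_{j,q}^2]\,\mathrm E[T_2^4]\}^{1/2}\lesssim m^{-\alpha},\qquad\mathrm E^{j,q}[T_3^2]\lesssim\frac{\kappa_q}{Jn}.$$

Hence $\mathrm E^{j,q}[\{\widehat h_b(q/m)-\mu_q\}^2]\lesssim\kappa_q/(J\nu)+m^{-\alpha}$. Finally, Lemma A.2 (i) yields

$$\mathrm E\int(\widehat g_j^{(B)}-g_j)^2dF_j\le\frac2{m+1}\sum_q\mathrm E^{j,q}[\{\widehat h_b(q/m)-h(q/m)\}^2]+O(m^{-\alpha}),$$

and the result follows from (A2) and (A3). $\square$

**Proof of Theorem 3** We begin with an oracle inequality, conditionally on the $Y_{j,l}$ with $l<M$. For a candidate $\psi$, indexed by $\widetilde h$ and $(z_{j,i})$, let

$$d(\psi)=\sum_j\int(\psi_j-g_j)^2dF_j,\qquad\Lambda(\psi)=\log|\mathcal N|+JK+\sum_{j,i}|z_{j,i}-z_{j,i-1}|.$$

Since $\sum_{z\in\mathbb Z}e^{-1-|z|}<1$, we have $\sum_\psi e^{-\Lambda(\psi)}\le1$.

The variable $Z(\psi)=d(\psi)-\mathrm{LS}(\psi)+\mathrm{LS}(g)$ is a sum of independent centered terms. Because $\psi_j,g_j\in[1/2,2]$ and $m-M+1\ge n/2$, each term is at most $15/n$ in absolute value, and

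$$\mathrm{Var}[Z(\psi)]\le\Big(\frac{16}{m-M+1}+\frac8n\Big)d(\psi)\le\frac{40}nd(\psi).$$

Let $t=n/80$. The inequality $e^x\le1+x+x^2$ for $|x|\le1$ gives $\mathrm E\exp[t\{Z(\psi)-d(\psi)/2\}]\le1$. Summing with the weights $e^{-\Lambda(\psi)}$ and applying Jensen's inequality, we obtain

$$\mathrm E\sup_\psi\{Z(\psi)-d(\psi)/2-\Lambda(\psi)/t\}\le0.$$

Now $\widehat g^{(A)}$ minimizes $\mathrm{LS}+\Lambda/t$, and

$$d/2=\{\mathrm{LS}-\mathrm{LS}(g)+\Lambda/t\}+\{Z-d/2-\Lambda/t\}.$$

Consequently, every candidate $\psi$ satisfies

$$\mathrm E[d(\widehat g^{(A)})\mid Y_{j,l},\ j\le J,\ l<M]\le2d(\psi)+\frac{160}n\Lambda(\psi).\tag{A4}$$

We now choose a candidate, which may depend on the conditioning variables. Take $\widetilde h\in\mathcal N$ with $\|\widetilde h-h\|_\infty^2\le\rho$. In stratum $j$, let $U_1<\dots<U_{M-1}$ be the ordered values of $F_j(Y_{j,l})$, $l<M$, and let $U_0=0$. Let $z_{j,i}$ be an integer nearest to $(U_{iw}-iw/M)/\delta$. The increment $U_{iw}-U_{(i-1)w}$ is beta with mean $w/M$ and variance at most $\delta^2$. Hence $\mathrm E|z_{j,i}-z_{j,i-1}|\le2$, and

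$$\mathrm E[\Lambda(\psi)]\le\log|\mathcal N|+3JK.$$

Let $V$ be an independent uniform variable, and let $R$ count the $U_1,\dots,U_{M-1}$ below $V$. Given $R=iw+k$ with $0\le k<w$, the difference $V-U_{iw}$ is beta with parameters $k+1$ and $M-k$. Its variance is at most $\delta^2$, and its mean is within $1/M\le\delta$ of $k/M$. The rounding error is at most $\delta/2$, so

$$\mathrm E[\{\tau_j(R)-V\}^2]\le(2^{1/2}+1/2)^2\delta^2\le4\delta^2.$$

Therefore $\mathrm E[d(\psi)]\lesssim J(\rho+\delta^{2\alpha})$, and (A4) gives

$$\mathrm{MISE}[\widehat g^{(A)}]\lesssim\rho+\frac{\log|\mathcal N|}{Jn}+\delta^{2\alpha}+\frac Kn.\tag{A5}$$

A Hölder ball has $\epsilon$-entropy $O(\epsilon^{-1/s})$ in the supremum norm (van der Vaart and Wellner (1996; Theorem 2.7.1)). Thus $\log|\mathcal N|/(Jn)\lesssim\rho$. Since $\Delta\le m^2\le2Mm$, we have $w\le2Mm/\Delta$, and hence $\delta^2\le4/\Delta$. If $\Delta=m$, then $w=M$ and $K=0$. Otherwise $\Delta^{1+\alpha}=nm$, and $K/n\le\Delta/(nm)=\Delta^{-\alpha}$. This proves the first assertion. When $\mathcal N=\{h\}$, the first two terms of (A5) are absent. $\square$

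**Proof of Theorem 4** Take all $F_j$ uniform on $[0,1]$. Then $J^{-1}\sum_j\widehat g_j$ estimates the density $h$ from $Jn$ independent observations, with risk at most $\mathrm{MISE}[\widehat g]$. The classical lower bound $\rho$ applies. It follows from Assouad's lemma (Tsybakov (2009; Theorem 2.12)) on perturbing the uniform density by $k=\lceil(Jn)^{1/(2s+1)}\rceil$ disjoint smooth bumps with integral zero, width $1/k$ and height a small multiple of $k^{-s}$.

It remains to prove the bound with $h$ known. For a constant $A\ge6$, put

$$Q=\lceil\Delta/m\rceil,\qquad k=\lceil A\Delta^{1/2}\rceil,\qquad\zeta=\frac1{2k},$$

and take $h=h^{[k]}$ from (3). Since $Q\le2\Delta/m\le2\Delta^{1/2}$, we have $\zeta Q\le1/6$. Let $\chi(t)=\max[0,\min\{3t,1,3-3t\}]$. For $\sigma\in\{0,1\}^{J\times Q}$, define

$$F_j(x)=x+\zeta\sum_{i=1}^Q\sigma_{j,i}\chi(Qx-i+1),\qquad0\le x\le1.$$

These are distribution functions with densities in $[1/2,3/2]$. On the block $[(i-1)/Q,i/Q]$, the ratio $g_j$ depends only on $\sigma_{j,i}$.

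On the middle third of the block, $g_j(x)=h(x+\sigma_{j,i}\zeta)$. Changing $\sigma_{j,i}$ changes this by $2\eta k^{-s}|\cos(2\pi kx)|$ if $s<1$, and by $\eta\zeta$ if $s\ge1$. The middle third has length at least $2\zeta$, which is a period of the cosine. Hence the squared $L^2(dx)$ distance between the two ratios on the block is $\gtrsim\zeta^{2\alpha}/Q$.

The same change affects only the densities of stratum $j$ on that block. It changes the $Y$ density by at most $3\zeta Q$, and the $X$ density by at most $6\zeta Q+L\zeta^\alpha$. All the densities are at least $1/4$. Bounding the Kullback–Leibler divergence of each observation by its chi-square divergence, we find that the total divergence is

$$\lesssim m\zeta^2Q+\frac{n\zeta^{2\alpha}}Q\lesssim A^{-2}+A^{-2\alpha}\frac{nm}{\Delta^{1+\alpha}}\lesssim A^{-2\alpha}.$$

Fix $A$ so large that the divergence is at most $1/2$. Since $dF_j\ge dx/2$, Assouad's lemma bounds the maximum MISE from below by a constant multiple of $J^{-1}\cdot JQ\cdot\zeta^{2\alpha}/Q\asymp\Delta^{-\alpha}$. $\square$

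**Proof of Theorem 5** (i). The bound $\rho$ follows as in Theorem 4. For the other term, we compare distributions of ranks.

Transform the observations of one stratum by $\Phi^{-1}\circ F_j$, and call them $Z_1,\dots,Z_N$, with the $X$ sample first. Let $\mathrm E_0$ refer to $h=1$, under which they are standard normal. Under $h=1+\xi\circ\Phi^{-1}$, the likelihood ratio is $\prod_{i\le n}\{1+\xi(Z_i)\}$. The ranks are functions of the residuals $V_i=Z_i-\overline Z$. Under $\mathrm E_0$, the mean $\overline Z$ is independent of $V=(V_i)$ and has the $N(0,1/N)$ density, denoted by $\phi_N$.

Set $\ell=\log(eJ)$, $\omega=\lceil(C_1+4)(N\ell)^{1/2}\rceil$ and $a=\eta\omega^{-s}$. By Lemma A.4 (i), the functions $\xi_\pm(z)=\pm aW(z)\sin(\omega z)$ define $h_\pm\in\mathcal H$, and $\|h_+-h_-\|_2^2\gtrsim a^2$. The corresponding likelihood ratios of $V$ are $G(0)$ and $G(\pi)$, where

$$G(\theta)=\int\Psi(t,\omega t+\theta)dt,\qquad\Psi(t,\vartheta)=\phi_N(t)\prod_{i\le n}\{1+aW(V_i+t)\sin(\omega V_i+\vartheta)\}.$$

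The function $G$ is a trigonometric polynomial with Fourier coefficients

$$G_k=\frac1{2\pi}\int_0^{2\pi}e^{-\mathrm ik\vartheta}\int\Psi(t,\vartheta)e^{\mathrm ik\omega t}dt\,d\vartheta.$$

For fixed $\vartheta$, the function $\Psi$ is entire in $t$, is positive on the real line, and has Gaussian decay in horizontal strips. Lemma A.4 (ii) gives

$$|\Psi(t+\mathrm iy,\vartheta)|\le\Psi(t,\vartheta)e^{(C_1+1)Ny^2}.$$

Move the inner integral to the line with imaginary part $\operatorname{sgn}(k)(\ell/N)^{1/2}$. For $k\ne0$, this yields

$$|G_k|\le G_0\exp\{(C_1+1)\ell-|k|(C_1+4)\ell\}\le G_0e^{-3|k|\ell}.$$

Thus $|G(\theta)-G_0|\le G_0/(9J)$ for every $\theta$. Since $\mathrm E_0[G(0)]=1$, we have $\mathrm E_0[G_0]\le9/8$. The total variation distance between the two rank distributions is therefore at most

$$\tfrac12\mathrm E_0|G(0)-G(\pi)|\le\frac1{8J}.$$

For all $J$ strata, it is at most $1/8$. Applying Lemma A.3 to the rule that selects the nearer of $h_\pm$ to $\widehat h$, we obtain $\mathcal M\gtrsim a^2\asymp(N\ell)^{-s}$.

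(ii). Let $P_k$ be the orthonormal Legendre polynomials on $[0,1]$, and let $a_k(r)=\mathrm E[P_k(\beta_r)]$. The eigenfunction identity of the Bernstein–Durrmeyer operator (Derriennic (1981)) states that

$$\sum_{r=0}^ma_k(r)\pi_r=\lambda_kP_k,\qquad\lambda_k=\prod_{i=0}^{k-1}\frac{m-i}{m+2+i},\qquad0\le k\le m.$$

Consequently, the vectors $q_k=\lambda_k^{-1/2}a_k$ are orthonormal under the uniform distribution on $\{0,\dots,m\}$. Since $\mathrm E[\widehat p_{j,r}]=\int\pi_rh$, the statistic

$$\widehat\theta_k=\frac1{J\lambda_k^{1/2}}\sum_{j,r}q_k(r)\widehat p_{j,r}$$

is unbiased for $\int P_kh$. Define $\widehat h=1+\sum_{k=1}^d\widehat\theta_kP_k$, with $0\le d\le m/2$. The product formula gives $\lambda_k^{-1}\le e^{4d^2/m}$ for $k\le d$.

By Lemma A.2, the first and third terms of (A1) contribute $O(1/n)$ to $\mathrm{Var}[\sum_rq_k(r)\widehat p_{j,r}]$. For the second term, Bessel's inequality gives

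$$\sum_{k=1}^d\mathrm E\Big[\Big\{\sum_rq_k(r)e_{j,r}\Big\}^2\Big]\le(m+1)\sum_r\mathrm E[e_{j,r}^2]\lesssim m^{-\alpha}.$$

If $d\ge1$, then $m^{-\alpha}\le d/n+m^{-s}$. If $d=0$, there is no variance. Using Jackson's theorem for the bias, we conclude that

$$\mathrm E\|\widehat h-h\|_2^2\lesssim(d+1)^{-2s}+\frac{e^{4d^2/m}}J\Big(\frac dn+m^{-s}\Big).$$

Now put $\ell=\log(e+\Gamma)$ and

$$d=\Big\lfloor\tfrac14\min\{(Jn)^{1/(2s+1)},(m\ell)^{1/2}\}\Big\rfloor.$$

The assumption $\log J\le N\le2m$ gives $\ell\le4m$, so $d\le m/2$. The bias term is $\lesssim\rho+(N\ell)^{-s}$, and $e^{4d^2/m}\le(e+\Gamma)^{1/4}$. If $\Gamma\le1$, then $\ell\asymp1$ and the variance term is $\lesssim\rho+N^{-s}$. If $\Gamma>1$, it is $\lesssim N^{-s}\Gamma^{-3/4}\ell^{1/2}\lesssim(N\ell)^{-s}$.

(iii). Here $\Gamma=JnN^{-s-1/2}$. If $\Gamma\le1$, then $\rho\ge N^{-s}$. If $\Gamma\ge N^{s-1}$, then $\log(eJ)\lesssim\log(e+\Gamma)$. In both cases, (i) suffices. Assume therefore that $1<\Gamma<N^{s-1}$, and set

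$$\ell=\log(e+\Gamma),\qquad p=\lceil(s+10)(N\ell)^{1/2}\rceil,\qquad a=\eta(5p)^{-s}.$$

Then $na^2\le\eta^2nN^{-s}\le1/\Gamma$.

The normalized Fejér kernel $f(z)=[\sin(pz)/\{2p\sin(z/2)\}]^2$ has degree less than $2p$. Its translates by the points $z_l=\pi l/p$, $0\le l<2p$, sum to one. For $\sigma\in\{0,1\}^{p-1}$, define

$$A_\sigma(z)=\sum_{l=1}^{p-1}\sigma_l\{f(z-z_l)+f(z+z_l)\},\qquad\xi_\sigma(z)=aW(z)A_\sigma(z)\sin(3pz).$$

The polynomial $A_\sigma$ is even, $0\le A_\sigma\le1$, and $A_\sigma(z_l)=\sigma_l$ for $1\le l<p$. By Lemma A.4 (i), $h_\sigma=1+\xi_\sigma\circ\Phi^{-1}$ belongs to $\mathcal H$.

For $T=A_\sigma-A_{\sigma'}$, the degree of $T^2$ is less than $4p$. Exact quadrature at $4p$ equally spaced points gives

$$\frac1\pi\int_{-\pi}^\pi T^2(z)\sin^2(3pz)dz=\frac1{2\pi}\int_{-\pi}^\pi T^2(z)dz\ge\frac1{4p}\sum_l(\sigma_l-\sigma'_l)^2.$$

The weight $W^2\phi$ is bounded below on $[-\pi,\pi]$. By the Varshamov–Gilbert bound (Tsybakov (2009; Lemma 2.9)), we can select $\sigma=0$ and at least $2^{(p-1)/8}$ other vectors such that all pairs satisfy $\|h_\sigma-h_{\sigma'}\|_2^2\gtrsim a^2$.

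Next, $|A_\sigma(z+\mathrm iy)|\le e^{2p|y|}$ by the maximum principle. Write $\sin(3pz)=\operatorname{Im}e^{3\mathrm ipz}$, and shift the contour by $y=(\ell/N)^{1/2}$. For every real $z$,

$$\Big|\int\phi_N(t)\xi_\sigma(z+t)dt\Big|\le a\exp\{(N/2+s+1)y^2-py\}\le ae^{-\ell}\le\frac a\Gamma.$$

Thus $|\mathrm E_0[\xi_\sigma(Z_i)\mid V]|\le a/\Gamma$, and the same bound holds conditionally on the ranks. The latter conditional expectations are drawn without replacement from $N$ fixed scores that sum to zero. Their sum over $i\le n$ therefore has second moment at most $na^2/\Gamma^2$.

The terms of order at least two in the expansion of $\prod_{i\le n}\{1+\xi_\sigma(Z_i)\}$ are orthogonal under $\mathrm E_0$. Their total second moment is at most $e^{na^2}-1-na^2\le(na^2)^2$, and conditioning on the ranks does not increase it. Hence the chi-square divergence of one rank vector from its law under $h=1$ is at most

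$$\frac{2na^2}{\Gamma^2}+2(na^2)^2\le\frac{4na^2}\Gamma.$$

For $J$ strata, the Kullback–Leibler divergence is at most $4Jna^2/\Gamma\le4\eta^2N^{1/2}\le4\eta^2p$. For a small constant $\eta$, Proposition 2.3 of Tsybakov (2009) shows that the maximum error probability of every rank rule among the selected hypotheses is bounded away from zero. Lemma A.3, applied to the minimum distance rule, gives $\mathcal M\gtrsim a^2\asymp(N\ell)^{-s}$. $\square$
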